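# An efficiency bound for estimating quantile exposure-response functions from match counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized propensity score (GPS) matching weights each outcome by the number of times its unit is reused. Merlo et al. (2023) suggested capping or trimming these counts to estimate causal quantiles more efficiently. We prove a local asymptotic minimax bound for all estimators that use the outcomes in a given exposure window and treat units with equal counts and equal rounded exposures symmetrically. This covers every transformation of the counts, including one selected from the matched outcomes. With $M$ matches, the bound is $1+1/(2M)$ times the usual efficient variance. It requires a continuously distributed GPS, positive outcome densities and a caliper shrinking more slowly than $N^{-1/2}$. Under overlap, undersmoothing and Lipschitz conditions it is sharp, and the uncapped estimator attains it once the covariates are reduced to the GPS. We also treat a GPS density of order $r^{\gamma-1}$ near zero, with $\gamma<1$ and Lipschitz outcome distributions. There, outcome-free caps that retain half of the matches cannot improve the rate, while averaging the largest counts gives the best rate available from the outcomes in the caliper.

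*Keywords: Continuous treatment, Generalized propensity score, Local asymptotic minimax bound, Matching with replacement, Weak overlap, Weight truncation*

## 1 Introduction

Studies of a continuous exposure, such as air pollution, often concern the tails of the outcome distribution. For this purpose Merlo, Dominici, Petrella, Salvati and Wu (2023) estimate the Quantile Exposure-Response Function (QERF) with the Generalized Propensity Score (GPS) matching of Wu et al. (2024). In each exposure bin, every sample member serves as a template and is matched, with replacement, to the unit in the bin with the nearest score. The estimate is a quantile of the outcomes weighted by the match counts $K_j$.

These counts are noisy. For a binary treatment, a scalar covariate and $M$ matches, Abadie and Imbens (2006) found an excess variance proportional to $1/(2M)$. For a continuous exposure and one match, Wu et al. (2024) found a variance factor of $3/2$. Merlo et al. close their paper by proposing to cap or trim $K_j$ at an optimal level, in the spirit of Crump et al. (2009). The proposal is plausible. A large count is usually large partly by chance, so shrinking it should bring it closer to the inverse propensity weight that it estimates.

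The known remedies change the matching itself. One can let $M$ diverge (Lin, Ding and Han, 2023; He and Han, 2024), use all units within a score radius (Kormos, van der Pas and van der Vaart, 2023), or rematch (Hui and Chan, 2026). On the side of lower bounds, Armstrong and Kolesár (2021) proved that one match is asymptotically minimax among linear estimators over Lipschitz classes in more than two dimensions, where bias dominates. For a scalar score, the usual efficiency bound leaves the entire factor $1+1/(2M)$ open.

In this paper we show that this factor is itself an information bound. We consider all estimators that use the outcomes in a given window and do not distinguish between outcomes of units with the same count and rounded exposure. They may otherwise use the design and the outcomes in any way. For a continuously distributed GPS, positive outcome densities and calipers $\delta\gg N^{-1/2}$, none has local asymptotic minimax variance below $1+1/(2M)$ times the usual bound. Under overlap, undersmoothing and Lipschitz conditions the constant is sharp. When the covariates are reduced to the GPS, the original estimator attains it, so the best possible first-order gain from capping is zero.

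The answer changes when the GPS density is of order $r^{\gamma-1}$ near zero with $\gamma<1$. Over a Lipschitz class, outcome-free caps that retain half of the matches still give no gain in rate. Replacing the largest counts by their average gives a polynomial gain, which is optimal among estimators using the outcomes in the caliper.

The closest precedent for the main bound is Tierney and Lambert (1984), who showed that empirical estimators are often efficient for functionals of a mixed distribution. Here the counts are dependent and the estimator sees the whole design, so their i.i.d. theory does not apply. We use an integration by parts of the kind in Hudson (1978), together with an inequality for shuffled samples. That inequality is related to results of Hannan and Robbins (1955) and Han and Niles-Weed (2024, Theorem 1.6), in which one coordinate changes. We need cancellation among changes to all coordinates. Under weak overlap, slow rates go back to Khan and Tamer (2010), and Ma and Wang (2020) use smoothness in the score to correct trimming bias; see also Dorn (2025). Averaging the largest weights has been used in importance sampling (Martino et al., 2018).

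Section 2 gives the setting. Section 3 defines the estimators and states the results, Section 4 gives an example, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2 Methodology

We observe $N$ independent copies $(\mathbf C_j,W_j,Y_j)$ of covariates, exposure and outcome. Let $e(v,\mathbf c)$ be the GPS, the density of $W$ at $v$ given $\mathbf C=\mathbf c$. Let $F(y\mid v,\mathbf c)$ and $f(y\mid v,\mathbf c)$ be the conditional distribution function and density of $Y$. Fix $\tau\in(0,1)$ and an interior exposure level $w$. Under consistency and unconfoundedness, the potential outcome $Y(w)$ has distribution function $F_w(y)=\mathbb E F(y\mid w,\mathbf C)$, with density $f_w$. The estimand is its $\tau$-quantile $q_0=q_\tau(w)$. Put
$$
R=e(w,\mathbf C),\qquad p(\mathbf c)=F(q_0\mid w,\mathbf c).
$$

The window $[w-h,w+h]$ is divided into bins of width $2\delta$, where $h/\delta$ is an odd integer. Each bin is divided into $Q\ge1$ equal cells, which give the precision to which exposures are rounded. Write $n=2Nh$ and $n_1=2N\delta$. Throughout,
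$$
h\to0,\qquad N\delta^2/Q\to\infty. \tag{1}
$$
For $h=\delta$ and $Q=1$, this covers every shrinking caliper for which the rate $(N\delta)^{-1/2}$ of Merlo et al. is faster than $N^{-1/4}$.

Fix $M\ge1$ and let $s(v,\mathbf c)$ be the matching score. In a bin with centre $v_0$, template $i\in\{1,\dots,N\}$ has score $s(v_0,\mathbf C_i)$. It is matched to the $M$ units in the bin whose scores $S_j=s(W_j,\mathbf C_j)$ are nearest, or to all of them if there are fewer than $M$. The case $M=1$ is the algorithm of Merlo et al. with scale parameter $\lambda=1$, as in their theory. Let $K_j$ be the number of templates matched to unit $j$, and set
$$
\kappa_j=2\delta K_j/M .
$$
Sums over $j$ run over the units in the window. With probability tending to one every bin has at least $M$ units, and then $\sum_j\kappa_j=n$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $N$.

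**Assumption 1.** (Design) The GPS is positive, bounded, and Lipschitz in $v$ uniformly in $\mathbf c$. The variable $R$ takes values in $(r_0,r_1)$, where $0\le r_0<r_1<\infty$, and has a positive, continuously differentiable density $g$ there.

**Assumption 2.** (Outcome) The outcome takes values in an open interval $\mathcal Y$. The density $f(y\mid v,\mathbf c)$ is bounded and is continuous in $(y,v)$. For $y$ in any compact subset of $\mathcal Y$, it is bounded away from zero uniformly in $(v,\mathbf c)$.

**Assumption 3.** (Score) The score is selected using only the design $\mathcal D=\{(\mathbf C_i,W_i)\}_{i\le N}$. With probability tending to one it lies in a deterministic family $\mathcal S_N$ with $\log|\mathcal S_N|=o(N\delta^2)$. Uniformly over $s\in\mathcal S_N$ and $|v-w|\le h$, we have $\sup_{\mathbf c}|s(v,\mathbf c)-e(w,\mathbf c)|\to0$, and $s(v,\mathbf C)$ has a density that converges to $g$ uniformly on compact subsets of $(r_0,r_1)$.

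Assumption 3 is automatic for $s=e(w,\mathbf c)$. It holds for $s=e(v,\mathbf c)$ if the density of $e(v,\mathbf C)$ is jointly continuous. It also allows a consistent parametric fit $e(v,\mathbf c;\hat\theta)$ from the same sample, with $\hat\theta$ stored to precision $N^{-a}$ for any fixed $a>0$. For this it suffices that $N\delta^2/\log N\to\infty$, that $e(v,\mathbf c;\theta)$ is continuous in $\theta$ uniformly in $(v,\mathbf c)$, and that the density of $e(v,\mathbf C;\theta)$ is jointly continuous.

The next condition is not needed for the main lower bound.

**Assumption 4.** (Degree of overlap) The score is $e(w,\mathbf c)$ or $e(v,\mathbf c)$. For some $\gamma>0$, uniformly in $\mathbf c$ and in $v$ near $w$, we have $|\log e(v,\mathbf c)-\log e(w,\mathbf c)|\lesssim|v-w|$, and $s(v,\mathbf C)$ takes values in $(r_0,r_1)$ with density $\asymp r^{\gamma-1}$.

Strict overlap, which Merlo et al. assume, corresponds to $r_0>0$. The value of $\gamma$ is then immaterial, and we set $\gamma=2$.

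## 3 Estimation

The matching estimator is
$$
\widehat F(y)=\frac1n\sum_j\kappa_j\mathbf 1(Y_j\le y),\qquad \widehat q=\inf\{y:\widehat F(y)\ge\tau\}.
$$
For $M=1$ and $h=\delta$ this is the empirical estimator of Merlo et al. We compare it with the following estimators.

**Definition.** Two units in the window belong to the same *class* if they lie in the same cell and have the same count. A possibly randomized estimator is *count-based* if it uses only $\mathcal D$ and the outcomes in the window, and its conditional law given the data is unchanged when outcomes are permuted within classes.

Every function of the unordered list of triples $(\text{cell}_j,K_j,Y_j)$ is count-based. Examples are quantiles weighted by capped counts $\min(\kappa_j,z)$, by trimmed counts $\kappa_j\mathbf 1(\kappa_j\le z)$, or by any $\phi(K_j)$. The level $z$ or the function $\phi$ may be chosen from the full design and from that list, for instance by minimizing an estimated risk. The smoothed estimator of Merlo et al. is also included, provided its kernel is supported in the window and exposures are rounded to cells.

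To establish sharpness we also use the correction of Abadie and Imbens (2011) with a known regression function:
$$
\widehat B=\frac1n\sum_j\kappa_jp(\mathbf C_j)-\frac1N\sum_{i=1}^Np(\mathbf C_i),\qquad
\widehat q^{\,B}=\inf\{y:\widehat F(y)\ge\tau+\widehat B\}.
$$
This estimator is count-based because $\widehat B$ depends only on the design.

### 3.1 Asymptotic Properties

A *direction* is a continuously differentiable function $d(y,r)$ with compact support in $\mathcal Y\times(r_0,r_1)$ and with $\int d(y,r)\,dy=0$ for every $r$. Let $P_t$ keep the law of the design and have outcome density
$$
f(y\mid v,\mathbf c)+tn^{-1/2}d\{y,e(v,\mathbf c)\}. \tag{2}
$$
For bounded $t$ this is a density once $N$ is large. Denote its QERF at $w$ by $q_t$. At a fixed GPS value the perturbation does not depend on $v$, so it preserves the Lipschitz condition of Merlo et al. The quantities $p$ and $f_w$ always refer to $P_0$. Define
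$$
V_M=\alpha_M\,\frac{1}{f_w(q_0)^2}\,\mathbb E\left[\frac{p(\mathbf C)\{1-p(\mathbf C)\}}{e(w,\mathbf C)}\right]\in(0,\infty],\qquad \alpha_M=1+\frac1{2M}.
$$
Without the factor $\alpha_M$, this is the usual efficient variance for the window.

**Theorem 1 (Efficiency bound).** *Let Assumptions 1–3 hold and let $0<V<V_M$. There is a direction $d$ such that, for every sequence of count-based estimators $\widetilde q$ and every continuous nondecreasing $\ell:[0,\infty)\to[0,\infty)$,*
$$
\lim_{T\to\infty}\ \liminf_{N\to\infty}\ \sup_{|t|\le T}\ \mathbb E_t\,\ell\big(\sqrt n\,|\widetilde q-q_t|\big)\ \ge\ \mathbb E\,\ell\big(\sqrt V\,|Z|\big),\qquad Z\sim\mathcal N(0,1).
$$

The reason is as follows. A count-based estimator sees the outcomes of a class only after shuffling. To first order it can therefore detect only the average perturbation in each class. We choose $d$ so that these averages agree with those of an auxiliary model, in which the perturbation of unit $j$ is proportional to its realized count. Weighting by the counts is optimal in the auxiliary model, and a count-based estimator cannot tell the two models apart.

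**Theorem 2 (Sharpness).** *Let Assumptions 1–4 hold with $\gamma>1$. Suppose that $Nh^3\to0$ and that $|F(y\mid v,\mathbf c)-F(y\mid w,\mathbf c)|\lesssim|v-w|$ uniformly. For every direction and every bounded sequence $t=t_N$,*
$$
\sqrt n\,(\widehat q^{\,B}-q_t)\overset d\to\mathcal N(0,V_M)\quad\text{under }P_t .
$$
*If $p(\mathbf c)$ is a Lipschitz function of $e(w,\mathbf c)$, the same holds for $\widehat q$.*

Thus Theorem 1 is exact for bounded losses. For $M=1$ and $h=\delta$, the proof also shows that $V_1/2$ is the limit of the variance ${}_w\Sigma_{\mathbf C}$ of Merlo et al. The factor two arises because $n=2N\delta$. Their theory treats the GPS as a scalar covariate, and in that setting no correction is needed.

**Corollary 1 (No gain from capping).** *Let the conditions of the first part of Theorem 2 hold with score $e(w,\mathbf c)$, and let $\bar p(r)=\mathbb E\{p(\mathbf C)\mid R=r\}$ be Lipschitz. Then Theorems 1 and 2 hold with $\mathbf C$ replaced by $R$ and $p$ by $\bar p$. In particular, for bounded losses, the uncapped estimator $\widehat q$ is locally asymptotically minimax among count-based estimators that use the covariates only through $R_1,\dots,R_N$.*

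### 3.2 Weak Overlap

When $\gamma<1$ we have $\mathbb E(1/R)=\infty$, and the question becomes one of rates. In this subsection $h=\delta$, $N\delta^3\to0$, and both the covariate and the score are the scalar $R$. The law of the design is fixed. For $L>0$, let $\mathcal F_L$ contain the outcome laws that are continuous in $y$ and satisfy
$$
|F(y\mid v,r)-F(y\mid v',r')|\le L(|v-v'|+|r-r'|).
$$
We measure error by $\operatorname{err}(\widetilde q)=|F_w(\widetilde q)-\tau|$. Locally this is equivalent to $|\widetilde q-q_0|$ when $f_w$ is bounded above and below, as it is for all laws used in our lower bounds.

For $z\in[0,\infty]$, obtain $\kappa_j^z$ by replacing all the $\kappa_j$ that exceed $z$ by their common average. Let $\hat z$ minimize
$$
\Psi(z)=D(z)^2+\frac1{n^2}\sum_j(\kappa_j^z)^2,\qquad D(z)=\frac1n\sum_j|\kappa_j^z-\kappa_j|R_j .
$$
The *pooled estimator* $\widehat q^{\,P}$ is the $\tau$-quantile with weights $\kappa_j^{\hat z}$. It is count-based. Its weights use neither the outcomes nor the values of $\gamma$ and $L$.

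**Theorem 3 (Capping and pooling).** *In the setting of this subsection, let Assumptions 1 and 4 hold with $\gamma<1$. Put $a_n=n^{-\gamma/(1+\gamma)}$ and $b_n=n^{-(1+\gamma)/(3+\gamma)}$. There is $c>0$ such that the following hold.*

*(i) Uniformly over $\mathcal F_L$, $\operatorname{err}(\widehat q)=O_p(a_n)$ and $\operatorname{err}(\widehat q^{\,P})=O_p(b_n)$.*

*(ii) Let $\widetilde q$ be the $\tau$-quantile weighted by capped or trimmed counts, at a level chosen from $\mathcal D$ that retains at least half of the total count. Then $\liminf_N\sup_{\mathcal F_L}\mathbb P\{\operatorname{err}(\widetilde q)\ge ca_n\}\ge c$.*

*(iii) Every estimator that uses only $\mathcal D$ and the outcomes in the bin satisfies $\liminf_N\sup_{\mathcal F_L}\mathbb P\{\operatorname{err}(\widetilde q)\ge cb_n\}\ge c$.*

*If instead $\gamma>1$ and all the conditions of Theorem 2 hold, then $\widehat q^{\,P}$ has the same limit law as $\widehat q$.*

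## 4 Example

Let $W=X+\varepsilon$, where the covariate $X$ and the error $\varepsilon$ are independent with densities $(\gamma/2)\exp(-\gamma|x|)$ and $\exp(-|x|)/2$. At $w=0$ we have $R=\exp(-|X|)/2$, so $\mathbb P(R\le r)=(2r)^\gamma$ on $(0,1/2)$. Assumptions 1, 3 and 4 hold with score $R$. The covariate explains a fraction $1/(1+\gamma^2)$ of the exposure variance.

If this fraction is below one half, then under the conditions of Corollary 1 no processing of the counts improves on $\widehat q$ to first order. If it exceeds one half, Theorem 3 shows that pooling improves the rate over $\mathcal F_L$. For $\gamma=1/2$ the rate goes from $n^{-1/3}$ to $n^{-3/7}$.

## 5 Conclusions

Under the conditions of Corollary 1, the variance factor $3/2$ of one-to-one GPS matching cannot be reduced by capping, trimming or any other count-based analysis of the same window. Reducing it requires treating units with equal counts differently, as happens when more matches are used. In the weak overlap regime of Theorem 3, the counts alone permit a faster rate, and averaging the largest ones achieves it.

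These results are asymptotic and do not exclude finite-sample gains. They do not cover calipers of order $N^{-1/2}$ or smaller, matching with $\lambda<1$, or caps enforced during matching by sending templates to other units. We have not determined the rate at the boundary $\gamma=1$.

## Supplementary Materials

### S.1 Two lemmas

**Lemma 1 (Shuffled samples).** *Let $Y_1,\dots,Y_m$ be independent, with densities $f_j$ under $P$ and $f_j+\zeta_j$ under $P'$. Suppose the $\zeta_j$ are bounded and vanish outside a compact interval $\mathcal Y_0$, on which all these densities are at least $\epsilon>0$. Partition the indices into classes $G$. If $0\le\varphi\le1$ is invariant under permutations within classes, then*
$$
|\mathbb E\varphi-\mathbb E'\varphi|^2\le\frac1{2\epsilon^2|\mathcal Y_0|}\sum_G\frac{\|\sum_{j\in G}\zeta_j\|^2+\sum_{j\in G}\|\zeta_j\|^2}{|G|},
$$
*where $\|\cdot\|$ is the norm of $L^2(\mathcal Y_0,dy)$.*

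*Proof.* Work under the densities $f_j+x\zeta_j$, for $x\in[0,1]$. Define
$$
u_j(y)=\mathbb E_x(\varphi\mid Y_j=y)-\mathbb E_x\varphi,
$$
$$
u_{ij}(y,y')=\mathbb E_x(\varphi\mid Y_i=y,Y_j=y')-u_i(y)-u_j(y')-\mathbb E_x\varphi .
$$
These terms of the Hoeffding decomposition are orthogonal, so $\sum_j\mathbb E_xu_j^2+\sum_{i<j}\mathbb E_xu_{ij}^2\le1/4$.

Let $a_j$ be the restriction of $u_j$ to $\mathcal Y_0$, minus its Lebesgue average there. Then $\|a_j\|^2\le\epsilon^{-1}\mathbb E_xu_j^2$. If $i$ and $j$ share a class, the conditional expectation defining $u_{ij}$ is symmetric in $(y,y')$. Hence
$$
(a_i-a_j)(y)-(a_i-a_j)(y')=u_{ij}(y',y)-u_{ij}(y,y').
$$
Squaring and integrating over $\mathcal Y_0^2$ gives $2|\mathcal Y_0|\,\|a_i-a_j\|^2\le4\epsilon^{-2}\mathbb E_xu_{ij}^2$. Since $\epsilon|\mathcal Y_0|\le1$,
$$
\sum_j\|a_j\|^2+\sum_G\sum_{i<j\in G}\|a_i-a_j\|^2\le\frac1{2\epsilon^2|\mathcal Y_0|}. \tag{3}
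$$

Let $\bar a_G$ be the class average of the $a_j$. Because $\int\zeta_j=0$,
$$
\frac{d}{dx}\mathbb E_x\varphi=\sum_j\langle\zeta_j,a_j\rangle=\sum_G\Big\{\Big\langle\sum_{j\in G}\zeta_j,\bar a_G\Big\rangle+\sum_{j\in G}\langle\zeta_j,a_j-\bar a_G\rangle\Big\}.
$$
We have $|G|\,\|\bar a_G\|^2\le\sum_{j\in G}\|a_j\|^2$ and $|G|\sum_{j\in G}\|a_j-\bar a_G\|^2=\sum_{i<j\in G}\|a_i-a_j\|^2$. Apply the Cauchy–Schwarz inequality with weights $|G|$, use (3), and integrate over $x$. ∎

Define the negative binomial probabilities
$$
\pi_r(k)=\binom{k+2M-1}{k}\frac{(4\delta r)^{2M}}{(1+4\delta r)^{k+2M}} .
$$
This is the law of a Poisson variable whose mean is gamma distributed with shape $2M$ and rate $4\delta r$. With $\kappa=2\delta k/M$, differentiation gives
$$
\frac{\partial_r\pi_r(k)}{2M}=\frac{1/r-\kappa}{1+4\delta r}\,\pi_r(k). \tag{4}
$$

**Lemma 2 (Local law of the counts).** *Let Assumptions 1 and 3 hold. Fix $A<\infty$ and a compact $J\subset(r_0,r_1)$. Let $a=a_N(\mathbf c)$ be deterministic, uniformly bounded, and zero unless $e(w,\mathbf c)\in J$. Then, with $b$ ranging over the cells,*
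$$
\Xi=\frac1n\sum_b\sum_{k\le AM/(2\delta)}\Big|\sum_ja(\mathbf C_j)\mathbf 1(W_j\in b,K_j=k)-N|b|\,\mathbb E\{Ra(\mathbf C)\pi_R(k)\}\Big|\overset p\to0 .
$$

*Proof.* Fix $s\in\mathcal S_N$ and one bin. All estimates below are uniform in these choices. Let $H(b,k)$ be the sum over $j$ in the display. By (1), the number $m_1$ of pairs $(b,k)$ for this bin is $o(n_1)$.

Order the scores in the bin. Almost surely, the unit of rank $l$ is matched by exactly the templates with scores in
$$
\big(\{S_{(l-M)}+S_{(l)}\}/2,\ \{S_{(l)}+S_{(l+M)}\}/2\big), \tag{5}
$$
where missing ranks give infinite endpoints. So adding or deleting one observation changes at most $3M$ other counts, and changes $H$ by $O(1)$ in $\ell^1$. We may therefore replace $N$ by a Poisson sample size with mean $N$, at an expected cost $O(\sqrt N)=o(n_1)$.

The observations inside and outside the bin are now independent Poisson processes. Uniformly on compact subsets of $(r_0,r_1)$, the scores of units in the bin have intensity $n_1xg(x)\{1+o(1)\}$. The template scores of outside observations have intensity $Ng(x)\{1+o(1)\}$. Let $\mathcal B$ denote the observations in the bin. Given $\mathcal B$, the count $K_j$ is a known number $K_j^{\rm in}$ plus a Poisson variable with mean $\Lambda_j$, the outside template intensity of the interval (5). Moreover $\sum_jK_j^{\rm in}\le M|\mathcal B|$.

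*The law of $\Lambda_j$.* Insert a unit with $e(w,\mathbf c)=r\in J$. Its score is $x=r+o(1)$. Let $u$ be the distance to the $M$-th score on its right. Let $\Gamma_+$ be the bin intensity of $(x,x+u)$, and let $\Lambda_+$ be the outside template intensity of $(x,x+u/2)$. Up to an event of vanishing probability, $\Gamma_+$ is $\mathrm{Gamma}(M,1)$.

On bounded ranges of $\Gamma_+$, the variable $4\delta r\Lambda_+$ is an absolutely continuous function of $\Gamma_+$. This function vanishes at zero and has derivative $4\delta N/(2n_1)+o(1)=1+o(1)$. By change of variables and Scheffé's lemma, $4\delta r\Lambda_+$ converges in total variation to $\mathrm{Gamma}(M,1)$. The left side is independent and behaves in the same way. So $4\delta r\Lambda$ converges in total variation to $\mathrm{Gamma}(2M,1)$.

Put
$$
\widetilde H(b,k)=\sum_ja(\mathbf C_j)\mathbf 1(W_j\in b)\exp(-\Lambda_j)\Lambda_j^k/k!.
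$$
The Mecke formula computes the expectation of a sum over Poisson points by inserting one point and integrating against the intensity (Last and Penrose, 2017, Theorem 4.1). It yields
$$
\sum_{b,k}\big|\mathbb E\widetilde H(b,k)-N|b|\,\mathbb E\{Ra(\mathbf C)\pi_R(k)\}\big|=o(n_1).
$$
It also shows that the expected number of units with $a(\mathbf C_j)\ne0$ and $\Lambda_j\le\delta^{-1/2}$ is $o(n_1)$.

*Fluctuations.* We compare $H$ with $\mathbb E\widetilde H$ in three steps.

First, the intervals (5) are disjoint when ranks differ by at least $M$. Splitting the ranks modulo $M$ gives $\sum_{b,k}\operatorname{Var}\{H(b,k)\mid\mathcal B\}\lesssim|\mathcal B|$. Hence $\mathbb E\|H-\mathbb E(H\mid\mathcal B)\|_1\lesssim\sqrt{m_1n_1}=o(n_1)$.

Second, shifting a Poisson law of mean $\Lambda$ by one moves it by at most $2\Lambda^{-1/2}$ in $\ell^1$. Hence $\mathbb E\|\mathbb E(H\mid\mathcal B)-\widetilde H\|_1\lesssim o(n_1)+\delta^{1/4}\,\mathbb E\sum_jK_j^{\rm in}=o(n_1)$.

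Third, inserting a point changes at most $2M$ of the $\Lambda_j$, so it changes $\widetilde H$ by $O(1)$ in $\ell^1$ and in $\ell^2$. The Poisson Poincaré inequality bounds a variance by the expected squared effect of an insertion, integrated against the intensity (Last and Penrose, 2017, Theorem 18.7). Thus $\sum_{b,k}\operatorname{Var}\widetilde H(b,k)\lesssim n_1$, and $\mathbb E\|\widetilde H-\mathbb E\widetilde H\|_1\lesssim\sqrt{m_1n_1}=o(n_1)$.

*The selected score.* Return to the fixed sample size and sum over bins. We obtain $\max_{s\in\mathcal S_N}\mathbb E\Xi_s\to0$. Replacing one observation changes $\Xi_s$ by $O\{h/(\delta n)\}=O(1/n_1)$. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb P(\Xi_s>\mathbb E\Xi_s+x)\le\exp(-cx^2N\delta^2)$. A union bound over $\mathcal S_N$ completes the proof. ∎

Let $\Gamma$ be independent of $\mathbf C$ and gamma distributed with shape and rate $2M$, so that $\mathbb E\Gamma=1$ and $\mathbb E\Gamma^2=\alpha_M$. Under $\pi_r$, the variable $2\delta k/M$ converges weakly to $\Gamma/r$. For continuous $\psi$ and for $a$ as in Lemma 2, it follows that
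$$
\frac1n\sum_ja(\mathbf C_j)\psi(\kappa_j)\mathbf 1(\kappa_j\le A)-\mathbb E\{Ra(\mathbf C)\psi(\Gamma/R)\mathbf 1(\Gamma\le AR)\}\overset p\to0. \tag{6}
$$

### S.2 Proof of Theorem 1

*Step 1: the direction.* For a function $\eta(y,\mathbf c)$ put
$$
\beta(\eta)=\mathbb E\Big\{\frac1R\int_{y\le q_0}\eta(y,\mathbf C)\,dy\Big\},\qquad
I(\eta)=\mathbb E\Big\{\frac1R\int\frac{\eta(y,\mathbf C)^2}{f(y\mid w,\mathbf C)}\,dy\Big\}.
$$
Take compact intervals $\mathcal Y_1\subset\mathcal Y$ around $q_0$ and $J_1\subset(r_0,r_1)$. Let $p_1(\mathbf c)$ be the probability of $Y\le q_0$ given $Y\in\mathcal Y_1$, under $f(\cdot\mid w,\mathbf c)$. Set
$$
\eta_1(y,\mathbf c)=f(y\mid w,\mathbf c)\{\mathbf 1(y\le q_0)-p_1(\mathbf c)\}\,\mathbf 1\{y\in\mathcal Y_1,\ e(w,\mathbf c)\in J_1\}.
$$
Then $\int\eta_1\,dy=0$, and
$$
\beta(\eta_1)=I(\eta_1)=\mathbb E\Big[\frac{\mathbf 1(R\in J_1)}R\,p_1(\mathbf C)\{1-p_1(\mathbf C)\}\int_{\mathcal Y_1}f(y\mid w,\mathbf C)\,dy\Big].
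$$
By Fatou's lemma, for large enough intervals the function $\eta=\eta_1$ satisfies
$$
\alpha_M\,\beta(\eta)^2/I(\eta)>Vf_w(q_0)^2. \tag{7}
$$

Let $U_1(y,r)=rg(r)\,\mathbb E\{\eta_1(y,\mathbf C)\mid R=r\}$. Let $U$ be its convolution with a smooth probability kernel of small compact support. Then $U$ is smooth and $\int U(y,r)\,dy=0$. Its support lies in a fixed, slightly larger compact rectangle $\mathcal Y_0\times J\subset\mathcal Y\times(r_0,r_1)$. Define
$$
\eta(y,\mathbf c)=\eta_1(y,\mathbf c)+\frac{(U-U_1)(y,r)}{rg(r)}\bigg|_{r=e(w,\mathbf c)},\qquad
d(y,r)=\frac1{rg(r)}\Big\{\frac{U(y,r)}r+\frac{\partial_rU(y,r)}{2M}\Big\}.
$$
As the kernel shrinks, $U\to U_1$ in $L^2$. We can therefore fix a kernel for which (7) holds for $\eta$. The function $d$ is a direction. The function $\eta$ is bounded, integrates to zero in $y$, and satisfies $rg(r)\,\mathbb E\{\eta(y,\mathbf C)\mid R=r\}=U(y,r)$.

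Integration by parts in $r$ gives
$$
\mathbb E\int_{y\le q_0}d(y,R)\,dy=\iint_{y\le q_0}\Big(\frac U{r^2}+\frac{\partial_rU}{2Mr}\Big)=\alpha_M\iint_{y\le q_0}\frac U{r^2}=\alpha_M\beta(\eta).
$$
Since $f_w$ is continuous and positive,
$$
\sqrt n\,(q_t-q_0)\to t\dot q,\qquad \dot q=-\alpha_M\beta(\eta)/f_w(q_0). \tag{8}
$$
A second integration by parts, using (4), gives the cancellation that we need. With $\kappa=2\delta k/M$,
$$
\mathbb E\big[R\{d(y,R)-\kappa\eta(y,\mathbf C)\}\pi_R(k)\big]=\int U(y,r)\Big(\frac1r-\kappa\Big)\frac{4\delta r}{1+4\delta r}\,\pi_r(k)\,dr. \tag{9}
$$
For fixed $A$, the absolute values of (9), summed over all $k$ with $\kappa\le A$, are $O(\delta)$.

*Step 2: the auxiliary model.* Fix $A$ and discard the outcomes outside the window. Put $d_j(y)=d\{y,e(W_j,\mathbf C_j)\}$, which equals $d(y,R_j)+O(h)$ uniformly. Let
$$
\eta_j^*(y)=\kappa_j\eta(y,\mathbf C_j)\mathbf 1(\kappa_j\le A)+d_j(y)\mathbf 1(\kappa_j>A).
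$$
Under $P_t^*$ the design has its original law. Given the design, the outcomes are independent with densities $f(y\mid W_j,\mathbf C_j)+tn^{-1/2}\eta_j^*(y)$.

The differences $\zeta_j=d_j-\eta_j^*$ are uniformly bounded. They vanish outside $\mathcal Y_0$ and on classes with $\kappa_j>A$. For fixed $y$, apply Lemma 2 to $d(y,R)$ and to $\eta(y,\mathbf C)$. Because $\kappa_j$ is constant on each class, (9) gives
$$
\frac1n\sum_G\Big|\sum_{j\in G}\zeta_j(y)\Big|\overset p\to0.
$$
The left side is at most a constant times the number of units in the window divided by $n$, a ratio that is bounded in $L^2$. So the convergence also holds in mean, and after integration over $y\in\mathcal Y_0$. By (1), the number of classes with $\kappa_j\le A$ is $O(hQ/\delta^2)=o(n)$. Therefore
$$
\frac1n\sum_G\frac{\|\sum_{j\in G}\zeta_j\|^2+\sum_{j\in G}\|\zeta_j\|^2}{|G|}\lesssim\frac1n\int_{\mathcal Y_0}\sum_G\Big|\sum_{j\in G}\zeta_j(y)\Big|dy+o(1)\overset p\to0 .
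$$
Apply Lemma 1 conditionally on $\mathcal D$. For every fixed $t$, and every sequence of count-based statistics $\varphi$ with values in $[0,1]$, we obtain
$$
\mathbb E_t\varphi-\mathbb E_t^*\varphi\to0. \tag{10}
$$

*Step 3: information in the auxiliary model.* Under $P_0$, the variables $\xi_j=\eta_j^*(Y_j)/f(Y_j\mid W_j,\mathbf C_j)$ are uniformly bounded. Given $\mathcal D$, they are independent and centred. In their average conditional variance we may replace $W_j$ by $w$, by dominated convergence. Use (6) for the units with $\kappa_j\le A$. For the remaining units, subtract (6) from the ordinary law of large numbers. This gives $n^{-1}\sum_j\mathbb E(\xi_j^2\mid\mathcal D)\overset p\to I_A$, where
$$
I_A=\mathbb E\Big\{\frac{\Gamma^2}R\mathbf 1(\Gamma\le AR)\int\frac{\eta(y,\mathbf C)^2}{f(y\mid w,\mathbf C)}dy+R\,\mathbf 1(\Gamma>AR)\int\frac{d(y,R)^2}{f(y\mid w,\mathbf C)}dy\Big\}.
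$$
As $A\to\infty$, $I_A\to\alpha_MI(\eta)$. By (7) and (8) we can fix $A$ with $I_A>0$ and $\dot q^2/I_A>V$. A Taylor expansion and the conditional central limit theorem give
$$
\log\frac{dP_t^*}{dP_0}=t\Delta_N-\frac{t^2I_A}2+o_p(1),\qquad \Delta_N=n^{-1/2}\sum_j\xi_j\overset d\to\mathcal N(0,I_A).
$$

Given this expansion and (8), the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator sequence satisfies
$$
\sup_{\mathcal T\text{ finite}}\ \liminf_N\ \max_{t\in\mathcal T}\ \mathbb E_t^*\ell(\sqrt n|\widetilde q-q_t|)\ge\mathbb E\,\ell\big(|\dot qZ|/\sqrt{I_A}\big).
$$
For bounded $\ell$ and count-based $\widetilde q$, (10) lets us replace $\mathbb E_t^*$ by $\mathbb E_t$. For general $\ell$, apply the result to $\min(\ell,m)$ and let $m\to\infty$. ∎

### S.3 Proofs of Theorem 2 and Corollary 1

**Lemma 3 (Moments and discrepancy).** *Let Assumptions 1 and 4 hold. For every real $k\ge0$ and every function $a\ge0$,*
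$$
\mathbb E\,\frac1n\sum_j\kappa_j^ka(R_j)\lesssim\int_{r_0}^{r_1}r^{\gamma-k}a(r)\,dr. \tag{11}
$$
*The average score distance between templates and their matches is $O_p(\log n_1/n_1)$.*

*Proof.* Fix a bin and let $\mu$ be the law of a template score. Write $[x,x']$ for the interval between two scores, in either order. We have
$$
\int_{[x,x']}r^\gamma dr\ge\frac{\gamma x}{\gamma+1}\int_{[x,x']}r^{\gamma-1}dr .
$$
So an observation lies in the bin, with score in $[x,x']$, with probability $\gtrsim\delta x\,\mu[x,x']$. We also use $\mathbb P\{\mathrm{Bin}(m,\theta)<M\}\le2^M\exp(-m\theta/2)$.

Condition on unit 1 lying in the bin with score $x$, and let $k\ge1$ be an integer. Suppose templates $2,\dots,k+1$, with scores $T_i$, are all matched to it. Then no interval $[x,T_i]$ contains $M$ bin scores from the other $N-k-1$ observations. The variables $\mu[x,T_i]$ are independent with densities at most 2. The probability of this event is therefore
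$$
\lesssim\mathbb E\exp\{-cn_1x\max_i\mu[x,T_i]\}\lesssim(n_1x)^{-k}.
$$
Thus the number of templates $i\ne1$ matched to unit 1 has $k$-th factorial moment $\lesssim(\delta x)^{-k}$. Since $\delta x$ is bounded and $x\asymp R_1$, we get $\mathbb E(\kappa_1^k\mid W_1,\mathbf C_1)\lesssim R_1^{-k}$. Jensen's inequality extends this to real $k$, and integration gives (11).

Now take a template with score $x$, and let $0<u\le r_1-r_0$. Another observation lies in the bin, with score within $u$ of $x$, with probability $\gtrsim\delta u\max(x,u)^\gamma$. Integrating the binomial bound over $u$ shows that the expected distance to the farthest match is $\lesssim\min\{(n_1x^\gamma)^{-1},n_1^{-1/(1+\gamma)}\}$. Integration against $x^{\gamma-1}dx$ gives the second claim. ∎

*Proof of Theorem 2.* For $0<\epsilon<\gamma-1$, (11) bounds the mean of $n^{-1}\sum_j\kappa_j^{2+\epsilon}$. It also shows that units with $R_j\notin J$ contribute arbitrarily little to the first two moments when $J$ is large. We can thus remove both truncations in (6). For uniformly bounded deterministic $a_N$,
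$$
\frac1n\sum_j\kappa_ja_N(\mathbf C_j)-\mathbb Ea_N(\mathbf C)\overset p\to0,\qquad
\frac1n\sum_j\kappa_j^2a_N(\mathbf C_j)-\alpha_M\mathbb E\frac{a_N(\mathbf C)}R\overset p\to0. \tag{12}
$$

Fix $x$, put $y_N=q_t+x/\sqrt n$, and let $F_t$ be the conditional distribution function under (2). The event $\widehat q^{\,B}\le y_N$ is the event that the following quantity is nonnegative:
$$
\begin{aligned}
\sqrt n\{\widehat F(y_N)-\widehat B-\tau\}={}&\frac1{\sqrt n}\sum_j\kappa_j\{\mathbf 1(Y_j\le y_N)-F_t(y_N\mid W_j,\mathbf C_j)\}\\
&+\frac1{\sqrt n}\sum_j\kappa_j\{F_t(y_N\mid W_j,\mathbf C_j)-p(\mathbf C_j)\}\\
&+\sqrt n\Big\{\frac1N\sum_ip(\mathbf C_i)-\tau\Big\}.
\end{aligned}
$$
The third term is $O_p(\sqrt h)$.

In the second term, replacing $W_j$ by $w$ costs $O(h\sqrt n)=o(1)$. The functions $a_N(\mathbf c)=\sqrt n\{F_t(y_N\mid w,\mathbf c)-p(\mathbf c)\}$ are uniformly bounded, and their means tend to $xf_w(q_0)$. By (12), the second term has this limit.

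By (12), the conditional variance of the first term tends to $f_w(q_0)^2V_M$. The moment of order $2+\epsilon$ gives Lyapunov's condition. Hence $P_t(\widehat q^{\,B}\le y_N)\to\Phi(x/\sqrt{V_M})$.

If $p$ is a Lipschitz function of $R$, Lemma 3 gives $\widehat B=O_p(h+\log n_1/n_1)$. This is $o_p(n^{-1/2})$, because $nh^2\to0$, $n=o(N^{2/3})$ and $n_1\gg N^{1/2}$. The same argument then applies to $\widehat q$. ∎

*Proof of Corollary 1.* With covariate $R$, the GPS is $\bar e(v,r)=\mathbb E\{e(v,\mathbf C)\mid R=r\}$, and $\bar e(w,r)=r$. The outcome density is $\mathbb E\{e(v,\mathbf C)f(y\mid v,\mathbf C)\mid R=r\}/\bar e(v,r)$. The mixing weights satisfy $e(v,\mathbf C)/\bar e(v,R)=1+O(|v-w|)$ near $w$. So Assumptions 1–4 and the Lipschitz condition at $w$ are inherited, $F_w$ is unchanged, and $p$ becomes $\bar p$. Apply both theorems to the reduced data. ∎

### S.4 Proof of Theorem 3

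*Part (i).* Let $z$ depend only on the design, and let $\widehat F^z$ use the weights $\kappa_j^z$. Pooling preserves the total weight, and $|F(y\mid w,r)-F(y\mid w,0+)|\le Lr$. So pooling changes $n^{-1}\sum_j\kappa_jF(y\mid w,R_j)$ by at most $LD(z)$. The conditional variance of $\widehat F^z(y)$ is at most $n^{-2}\sum_j(\kappa_j^z)^2$. By Lemma 3, the remaining errors are $O_p(\delta+\log n/n+N^{-1/2})$. Hence
$$
\widehat F^z(y)-F_w(y)=O_p\{\Psi(z)^{1/2}+n^{-1/2}\},
$$
uniformly over $\mathcal F_L$ and over deterministic $y$. Apply this at points where $F_w=\tau\pm u$ and use monotonicity. It then suffices to show that $\Psi(\infty)=O_p(a_n^2)$ and $\Psi(\hat z)=O_p(b_n^2)$.

Put $x_0=n^{-1/(1+\gamma)}$. By (11),
$$
\Psi(\infty)\le\Big(\frac1n\sum_{R_j\le x_0}\kappa_j\Big)^2+\frac1{n^2}\sum_{R_j>x_0}\kappa_j^2=O_p(x_0^{2\gamma}+x_0^{\gamma-1}/n)=O_p(a_n^2).
$$

Next put $x=n^{-1/(3+\gamma)}$ and $\mathcal J=\{j:\kappa_j>1/x\}$. Split the sums below at $R_j=x$. For $k\in\{0,1\}$, use $\kappa^k\mathbf 1(\kappa>1/x)\le x^{3-k}\kappa^3$ above that point. For $k,l\in\{0,1\}$, (11) gives
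$$
\frac1n\sum_{j\in\mathcal J}\kappa_j^kR_j^l=O_p(x^{1+\gamma-k+l}),\qquad\frac1n\sum_{j\notin\mathcal J}\kappa_j^2=O_p(x^{\gamma-1}). \tag{13}
$$

We also need a lower bound on $|\mathcal J|$. Let $H=[\epsilon x,4\epsilon x]$ with $\epsilon$ small and fixed. With probability tending to one, both outer thirds of $H$ contain at least $M$ bin scores. All templates in the middle third are then matched inside $H$, so $n^{-1}\sum_{R_j\in H}\kappa_j\gtrsim(\epsilon x)^\gamma$. Units outside $\mathcal J$ contribute $\lesssim(\epsilon x)^{1+\gamma}/x$, which is less than half of this for small $\epsilon$. Since $n^{-1}\sum_{R_j\in H}\kappa_j^2=O_p(x^{\gamma-1})$, the Cauchy–Schwarz inequality gives $n/|\mathcal J|=O_p(x^{-1-\gamma})$.

By (13), the average of $\kappa_j$ over $\mathcal J$ is then $O_p(1/x)$. It follows from (13) that $D(1/x)=O_p(x^{1+\gamma})$, and that
$$
\Psi(\hat z)\le\Psi(1/x)=O_p(x^{2+2\gamma}+x^{\gamma-1}/n)=O_p(b_n^2).
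$$

*Part (ii).* For an $L$-Lipschitz function $\psi$ with values in $[0,1/2]$, consider
$$
F^\psi(y\mid v,r)=y+\psi(r)\min(y,1-y),\qquad 0\le y\le1.
$$
These laws lie in $\mathcal F_L$ and have densities in $[1/2,3/2]$. Their QERFs $q^\psi$ lie in $[2\tau/3,\tau]$. Let $\omega_j$ be the normalized weights after capping or trimming. Let $\widetilde F$ be the corresponding distribution function, and put $X=\widetilde F(q^\psi)-\tau$. Then
$$
\mathbb E^\psi(X^2\mid\mathcal D)\asymp\Big\{\sum_j\omega_j\psi(R_j)-\mathbb E\psi(R)\Big\}^2+\sum_j\omega_j^2. \tag{14}
$$
Put $\epsilon=\gamma/8$ and $u=n^{-2\epsilon}$. Take $\psi_1(r)=c_1(u-r)_+$ and $\psi_2(r)=c_1r$, with $c_1>0$ small. We show that, with probability bounded away from zero, (14) is $\gtrsim a_n^2$ for one of these two functions.

Suppose the level satisfies $z\le n^\epsilon$. Then $\omega_j\le2n^{\epsilon-1}$, so (11) gives $\sum_j\omega_j\psi_1(R_j)=O_p(n^\epsilon u^{2+\gamma})=o_p(u^{1+\gamma})$. In contrast, $\mathbb E\psi_1(R)\asymp u^{1+\gamma}\ge a_n$.

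Suppose $z>n^\epsilon$. Let $\rho\le1/2$ be the fraction of the total count removed, and put $\bar r=\mathbb ER$. By (11) with $k>1/\epsilon$, with probability tending to one every unit with $\kappa_j>n^\epsilon$ has $R_j<\bar r/2$. Lemma 3 gives $n^{-1}\sum_j\kappa_jR_j=\bar r+o_p(a_n)$. Consequently
$$
\sum_j\omega_jR_j-\bar r\ge\rho\bar r/2-o_p(a_n),\qquad\max_j\omega_j\ge\max_j\kappa_j/n-\rho .
$$
With probability bounded away from zero, no bin score lies below $x_0$, while $\gtrsim Na_n$ template scores do. All these templates are matched to the unit with the smallest score, so $\max_j\kappa_j/n\gtrsim a_n$. Whatever the value of $\rho$, one of the two terms in (14) is then $\gtrsim a_n^2$ for $\psi_2$.

Given $\mathcal D$, the variable $X$ is an affine function of independent Bernoulli variables whose probabilities are bounded away from 0 and 1. So $\mathbb E(X^4\mid\mathcal D)\lesssim\{\mathbb E(X^2\mid\mathcal D)\}^2$. By the Paley–Zygmund inequality, $\mathbb P^\psi(|X|\ge c_2a_n)\ge c_2$ for some $c_2>0$ and one of the two laws.

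If $|\widetilde q-q^\psi|<c_3a_n$, then $|X|\le\widetilde F(q^\psi+c_3a_n)-\widetilde F(q^\psi-c_3a_n)$. The right side has mean at most $3c_3a_n$. Markov's inequality with $c_3=c_2^2/6$ gives $\mathbb P^\psi(|\widetilde q-q^\psi|\ge c_3a_n)\ge c_2/2$, which proves (ii).

*Part (iii).* Compare $\psi=0$ with $\psi(r)=c_1(x-r)_+$, where $x=n^{-1/(3+\gamma)}$. The Kullback–Leibler divergence between the two laws of the available data is $\lesssim n\int r^\gamma\psi(r)^2dr\lesssim1$. Their QERFs differ by an amount of order $\mathbb E\psi(R)\asymp b_n$. The two error probabilities of any test sum to at least $\exp(-\mathrm{KL})/2$, so the two-point argument proves (iii).

*The case $\gamma>1$.* Put $\nu_j=\kappa_j^{\hat z}-\kappa_j$ and $\Delta=n^{-1}\sum_j\nu_j^2$. Averaging is an orthogonal projection, so $\Psi(\hat z)\le\Psi(\infty)$ gives
$$
nD(\hat z)^2\le\Delta\le n^{-1}\sum_j\kappa_j^2=O_p(1).
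$$
For every $u>0$,
$$
n^{-1}\sum_j|\nu_j|\le D(\hat z)/u+\big(\Delta\,\#\{j:R_j\le u\}/n\big)^{1/2}.
$$
Letting $N\to\infty$ and then $u\to0$ shows that the left side is $o_p(1)$. By Jensen's inequality and (11), $n^{-1}\sum_j|\nu_j|^{2+\epsilon}=O_p(1)$ for small $\epsilon>0$. Hölder's inequality now gives $\Delta=o_p(1)$.

Take $y_N$ as in the proof of Theorem 2. The difference $\sqrt n\{\widehat F^{\hat z}(y_N)-\widehat F(y_N)\}$ has conditional variance at most $\Delta$. Its conditional mean is, in absolute value, $\lesssim\sqrt nD(\hat z)+n^{-1}\sum_j|\nu_j|$. Both tend to zero in probability, so $\widehat q^{\,P}$ and $\widehat q$ have the same limit law. ∎
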